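# Exact welfare theorems with logarithmically many contracts in single-reservoir hydro-thermal markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A competitive hydro-thermal market with risk-averse agents reproduces a risk-averse social plan when a security is traded for every inflow outcome. Real markets offer little more than forwards and price caps. We show that these can be enough. Consider one reservoir with stagewise independent inflows, a convex residual demand curve, and any number of agents who share a nested risk measure such as a mixture of expectation and average value at risk. If spot prices range over a factor $R$, then $\lceil\log_2R\rceil$ standard contracts per delivery date make every equilibrium exactly efficient, however many scenarios there are. In the worst case over spectral risk measures at least $\frac12\ln R$ contracts are needed, even if they are designed for the market in question. Under a simple rule on contract positions, the planner's dispatch is also obtained when consumers and thermal plant are more risk averse than the hydro generator. Finally, for arbitrary contracts and positively dependent inflows, we show that a price-taking generator who is no more risk averse than the planner never withholds water relative to the plan. A strategic generator facing stationary linear demand errs in the opposite direction.

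## 1 Introduction

In an electricity market that depends on stored water, the spot price reflects the view that generators take of future inflows. This makes such markets hard to monitor. A high price might be the result of market power, as Wolak [21] argued for New Zealand. It might be a reasonable response to the risk of a dry year. It might also arise because agents lack the contracts they need to share that risk.

Philpott, Ferris and Wets [14] proposed a benchmark for examining these explanations. Building on [10] and [15], they showed that a risk-averse social plan is a competitive equilibrium when agents have dynamic coherent risk measures and can trade an Arrow-Debreu security for every branch of the scenario tree. Converse results are given in [6] and [8]. The assumption of complete markets is acknowledged in [14] to be unrealistic, and two questions are left open. How much of the benchmark can practical hedging instruments deliver? And if prices depart from it, can a regulator tell incompleteness from strategic behaviour?

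What is known about incomplete markets is discouraging. With smooth preferences their equilibria are generically inefficient [7, 13], and with coherent risk measures they need not be unique [1, 8]. Options can complete a market, but this takes about as many options as there are states [17]. Closely spaced caps give approximately perfect hedges (see [2]), and the gains from adding options to an electricity market have been studied numerically in [20]. An exact result is obtained by Rodilla et al. [16], who show that forwards align hydro scheduling with central planning provided that some participant is risk neutral.

In this paper we answer both questions for a system with a single reservoir, without requiring anyone to be risk neutral. Suppose that inflows are stagewise independent, that the residual demand for hydro output is convex, and that the agents share a risk measure of the kind used in the examples of [14]. Let an exchange list a forward, together with caps whose strikes double from the lowest possible price to the highest. We prove that an equilibrium exists and that *every* equilibrium has the dispatch, spot prices and individual welfare levels of the complete market (Theorem 14). For prices between \$20 and \$10,000 per MWh this takes nine contracts per delivery date. The exchange need not know the inflow distribution, the number of agents, or how risk averse they are. The logarithmic order cannot be improved over the class of spectral risk measures, whatever contracts are used (Theorem 17). We also give versions for nonconvex demand, for more risk-averse consumers and thermal plant under a position rule, and for investment in hydro-firming plant.

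These contracts need not replicate anyone's profit. It is enough that they let all agents agree on which outcomes are bad. The connection between such comonotone allocations and efficiency is well known in static exchange economies [5, 9], and markets restricted to comonotone allocations are studied in [3]. Our contribution is to show that a few price contracts produce this agreement throughout a multistage market with storage, that no inefficient equilibrium survives, and that fewer contracts will not do.

For the second question we allow any contracts, and inflows that are positively dependent over time. If the hydro generator is a price taker and no more risk averse than the planner, then the planner's price at the observed storage is an upper bound on the market price (Theorem 6). If the generator is strategic, and its marginal revenue is a fixed convex function of the marginal social value of water, then under a mild terminal condition the planner's price is a lower bound (Theorem 8). In this setting the two kinds of market failure have opposite signs.

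Section 2 defines the market and the social plan. Section 3 proves the two price bounds. Section 4 contains the welfare theorems, and section 5 the lower bound on the number of contracts. Section 6 revisits an example from [14] and shows what can go wrong with two reservoirs. Section 7 concludes.

## 2 Multistage equilibrium with contracts

There are stages $t=0,1,\dots,T$. A node at stage $t$ is a sequence $n=(i_1,\dots,i_t)$ with $i_s\in\{1,\dots,M_s\}$. The root is denoted $0$, the parent of $n$ is $n-$, and its set of children is $n+$. Children are ordered by their last index. We assume that the inflow $\omega(n)\ge0$ is nondecreasing in each index of $n$. This includes stagewise independent inflows and autoregressive models with nonnegative coefficients.

The hydro generator, agent $h$, has $y(n)=x(n-)+\omega(n)$ units of water available at $n$, where $y(0)$ is given. It releases $u(n)\ge0$ and stores $x(n)=y(n)-u(n)\in[0,X]$, where $X>0$. Its output is $g(u(n))$. The function $g$ is concave and Lipschitz, increases strictly from $0$ to $\bar q$ on $[0,\bar u]$, and is constant thereafter, so that release beyond $\bar u$ is spilt. Final storage has a concave, Lipschitz and strictly increasing value $V$. At spot price $\pi(n)$ the generator earns $Z_h(n)=\pi(n)g(u(n))$, plus $V(x(n))$ if $n$ is a leaf.

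The other agents are consumers, thermal plant and financial traders. At stage $t$, agent $a$ has a continuous, strictly concave benefit of net consumption, defined on a compact interval that may be a single point. At price $\pi$ it has net demand $d_{a,t}(\pi)$ and earns the surplus $Z_a=\phi_{a,t}(\pi)$. The function $d_{a,t}$ is continuous and nonincreasing, and $\phi_{a,t}'=-d_{a,t}$.

Prices lie in an interval $[\underline\pi,\bar\pi]$ with $\underline\pi>0$. On this interval the *residual demand* $D_t=\sum_{a\ne h}d_{a,t}$ is assumed to be strictly decreasing, with $D_t(\underline\pi)\ge\bar q$ and $D_t(\bar\pi)\le0$. Hydro output $q$ therefore clears the market at the price $P_t(q)=D_t^{-1}(q)$, and yields the total benefit
$$B_t(q)=qP_t(q)+\sum_{a\ne h}\phi_{a,t}(P_t(q)),\qquad B_t'=P_t .$$
We write $f_t(u)=B_t(g(u))$. This function is concave. It is strictly concave and strictly increasing on $[0,\bar u]$, and constant thereafter.

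As in [14], agent $a$ has a polyhedral risk set $\mathcal D_a(n)$ of probability vectors on $n+$. We take these vectors to be strictly positive. Write $G_\mu(i)=\mu(1)+\dots+\mu(i)$, and say that $\mu$ is *drier* than $\nu$ if $G_\mu\ge G_\nu$. Summation by parts gives
$$\mathbb E_\nu[Y]-\mathbb E_\mu[Y]=\sum_{i<M}\big(G_\mu(i)-G_\nu(i)\big)\big(Y(i+1)-Y(i)\big).\tag{1}$$
Thus a driest element of a risk set is a worst case for every payoff that is nondecreasing in $i$. The following assumption holds throughout.

**Assumption 1** *For each $t\ge1$ there is a vector $\mu_t^*$ that is the driest element of $\mathcal D_s(n)=\bigcap_a\mathcal D_a(n)$ at every node $n$ of stage $t-1$.*

We write $\mathbb E^*$ for expectation under these probabilities. An agent is called *tolerant* if $\mu_t^*$ is also the driest element of each of its own risk sets.

**Example 1** Suppose that outcome $i$ at stage $t$ has probability $p_t(i)>0$, and that agent $a$ applies $(1-\lambda_a)\mathbb E+\lambda_a\mathrm{AVaR}_{1-\alpha}$ to its losses, with $0\le\lambda_a<1$. Its risk set grows with $\lambda_a$, and has a driest element with cumulative probabilities
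$$(1-\lambda_a)G_{p_t}(i)+\lambda_a\min\{G_{p_t}(i)/\alpha,1\}.$$
Assumption 1 holds, and the agents with the smallest $\lambda_a$ are tolerant. Similarly, agents who share any spectral risk measure with positive weights are all tolerant.

A finite set of contracts is traded at every node that is not a leaf. They pay a vector $\delta(n)$ at $n$, which may depend on spot prices. Their prices after payment are $S(n)$, with $S=0$ at the leaves. The gain from holding them between $n$ and a child $m$ is $\Delta(m)=\delta(m)+S(m)-S(n)$. With positions $z_a(n)$, the risk-adjusted profit of agent $a$ is $\theta_a(n)=Z_a(n)$ at a leaf, and otherwise
$$\theta_a(n)=Z_a(n)+\min_{\mu\in\mathcal D_a(n)}\sum_{m\in n+}\mu(m)Y_a(m),\qquad Y_a(m)=\theta_a(m)+z_a(n)\cdot\Delta(m).\tag{2}$$

**Definition 2** *An equilibrium consists of prices $(\pi,S)$, physical actions and positions such that each agent maximizes $\theta_a(0)$ at these prices, and $g(u(n))=D_t(\pi(n))$ and $\sum_az_a(n)=0$ at every node.*

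**Lemma 3** *At given prices, a policy is optimal for agent $a$ if and only if there are vectors $\mu_{a,n}\in\mathcal D_a(n)$ such that*

1. *$\mu_{a,n}$ attains the minimum in (2) at every node;*
2. *$\sum_{m\in n+}\mu_{a,n}(m)\Delta(m)=0$ at every node;*
3. *the physical actions maximize the expected sum of the $Z_a$ under these probabilities.*

**Proof.** The value $\theta_a(0)$ is the least expected total payoff over all choices of conditional probabilities from the risk sets. The resulting measures on the tree form a polytope. Thus $\theta_a(0)$ is the minimum of finitely many concave functions of the policy, one for each vertex.

If a policy is optimal with value $\theta$, then no policy makes all of these functions exceed $\theta$. By separation, some convex combination of them is at most $\theta$ for every policy. The corresponding measure is a worst case for the given policy, and that policy maximizes expected payoff under it. All nodes have positive probability and positions are unrestricted, so conditions 1–3 follow.

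Conversely, under conditions 1–3 the value of any policy is at most its expected physical profit. This is at most the expected physical profit of the given policy, which equals its value. ∎

The generator's problem in condition 3 has linear constraints and a concave Lipschitz objective. It therefore has multipliers $v(n)$ for the water balances, which we divide by the node probabilities. The release $u(n)$ maximizes $\pi(n)g(u)-v(n)u$. In equilibrium $\pi(n)=B_t'(g(u(n)))$, so concavity of $B_t$ gives
$$u(n)\in\arg\max_{u\ge0}\{f_t(u)-v(n)u\}.\tag{3}$$
In particular $v(n)\ge0$. Writing $\bar v(n)=\sum_{m\in n+}\mu_{h,n}(m)v(m)$, we also have
$$x(n)\in\arg\max_{0\le x\le X}\begin{cases}V(x)-v(n)x,&n\text{ a leaf},\\ (\bar v(n)-v(n))x,&\text{otherwise.}\end{cases}\tag{4}$$

The social planner of [14] maximizes total benefit, evaluated recursively with the risk sets $\mathcal D_s(n)$. To solve this problem, put $C_n=V$ at the leaves and define
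$$W_n(y)=\max\{f_t(u)+C_n(x):u+x=y,\ u\ge0,\ 0\le x\le X\},\tag{5}$$
$$C_n(x)=\sum_{m\in n+}\mu^*_{t+1}(m)\,W_m(x+\omega(m)).\tag{6}$$
Let $u_n(y)$ be the least optimal release in (5), and let $x_n(y)=y-u_n(y)$. We call this policy *the plan*. Its price function is $\pi_n^s(y)=P_t(g(u_n(y)))$.

We write $F^-$ for the left derivative of a concave function $F$, with $F^-(0)=+\infty$. The slopes of the sup-convolution (5) are those of $f_t$ and $C_n$ merged in decreasing order. Hence
$$W_n^-(y)=\max\ \min\{f_t^-(u),C_n^-(x)\},\tag{7}$$
where the maximum is over the pairs that are feasible in (5).

**Lemma 4** *Each $W_n$ is concave and nondecreasing, and $u_n(\cdot)$ and $x_n(\cdot)$ are nondecreasing. As $m$ runs through the children of a node, $W_m(x+\omega(m))$ is nondecreasing and $W_m^-(x+\omega(m))$ is nonincreasing. The plan solves the social planner's problem from every node $n$ and water level $y$, with value $W_n(y)$.*

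**Proof.** Both (5) and (6) preserve concavity and monotonicity. By concavity, $f_t(u)+C_n(y-u)$ has increasing differences in $(u,y)$, and $f_t(y-x)+C_n(x)$ has increasing differences in $(x,y)$. The endpoints of the feasible intervals are nondecreasing in $y$. So the least optimal $u$ and the greatest optimal $x$ are nondecreasing [19].

Backward induction using (5)–(7) shows that if $n\le n'$ componentwise, then $W_n\le W_{n'}$ and $W_n^-\ge W_{n'}^-$. Since inflows are ordered in the same way, the second assertion follows.

By (1), the vector $\mu^*_{t+1}$ therefore minimizes the sum in (6) over $\mathcal D_s(n)$, for every $x$. Thus (5) and (6) are the planner's dynamic programming equations. ∎

## 3 Missing markets and market power

The planner always fears a dry outcome. A price-taking generator may instead fear a wet one, because abundant water depresses the price. This occurs in the examples of [14], and the corresponding effect for farmers is studied in [13]. We show that any such disagreement moves storage in one direction. The proof compares slopes of value functions, a technique familiar from the theory of precautionary saving [12].

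**Lemma 5** *Let $(u,x)$ be a feasible dispatch, and let $v$ satisfy (3). Suppose that whenever $x(n)>0$,*
$$v(n)\le\begin{cases}V^-(x(n)),&n\text{ a leaf},\\ \sum_{m\in n+}\nu_n(m)v(m),&\text{otherwise,}\end{cases}\tag{8}$$
*where $\mu^*_{t+1}$ is drier than $\nu_n$. Then $u(n)\ge u_n(y(n))$ at every node.*

**Proof.** We show by backward induction that
$$v(n)\le C_n^-(x(n))\quad\text{and}\quad v(n)\le W_n^-(y(n)).$$
The first inequality is immediate if $x(n)=0$ or $n$ is a leaf. Otherwise, the induction hypothesis, Lemma 4 and (1) give
$$v(n)\le\sum_m\nu_n(m)W_m^-(y(m))\le\sum_m\mu^*_{t+1}(m)W_m^-(y(m))=C_n^-(x(n)).$$
By (3) we have $v(n)\le f_t^-(u(n))$, so the second inequality follows from (7).

Now suppose that $\varepsilon=u_n(y(n))-u(n)>0$. Then
$$f_t(u(n)+\varepsilon)-f_t(u(n))\le\varepsilon v(n)\le C_n(x(n))-C_n(x(n)-\varepsilon).$$
So $u(n)$ is also optimal in (5), although $u_n(y(n))$ is the least optimal release. ∎

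**Theorem 6** *Suppose that the generator is tolerant. For any set of contracts, every equilibrium satisfies*
$$\pi(n)\le\pi_n^s(y(n))\qquad\text{at every node }n.$$
*Moreover, its storage is nowhere greater than that of the plan started from $y(0)$.*

**Proof.** By (3) and (4), Lemma 5 applies with $\nu_n=\mu_{h,n}$. This gives the price bound, and also $x(n)\le x_n(y(n))$. Since $x_n(\cdot)$ is nondecreasing, the storage bound follows by induction from the root. ∎

The price bound is conditional on the water available. A market that has run its reservoir down may later have higher prices than the planner would have had.

When release limits do not bind, the bound extends to many reservoirs. A forward market then makes the generators' own risk aversion irrelevant to the bound, in the spirit of [11, 16].

**Corollary 7** *Suppose that there are several hydro generators with separate reservoirs and production functions $\min\{u,\bar u_a\}$, and that total inflow is ordered as in section 2. Compute the plan for one equivalent reservoir, whose capacities are the sums of theirs and whose terminal value is the sup-convolution of theirs. Suppose either that all hydro generators are tolerant, or that some agent is tolerant and a forward is traded for every date. Then Theorem 6 holds for total water and storage in every equilibrium with $0<u_a(n)<\bar u_a$ for all $a$ and $n$.*

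**Proof.** Interior releases give $v_a(n)=\pi(n)$ for each hydro generator, and total release satisfies (3) with $v=\pi$. At a leaf each $x_a(n)$ maximizes $V_a(x)-\pi(n)x$, so their sum maximizes $V(x)-\pi(n)x$, which gives (8).

At any other node with positive total storage, some $x_a(n)$ is positive, and so $\pi(n)\le\sum_m\mu_{a,n}(m)\pi(m)$. If a forward is traded, Lemma 3 shows that this expectation is the same for all agents. In either case (8) holds with the probabilities of a tolerant agent, and Lemma 5 applies. ∎

We return to one reservoir and let its owner act strategically. Its contracts are fixed, and $r_t(u)$ is the greatest stage revenue, net of contract payments, that it can obtain from a release $u$ when it may spill and accounts for its effect on the price. It maximizes the risk-adjusted sum of these revenues and $V$.

**Theorem 8** *Suppose that each $r_t$ is Lipschitz with $r_t'=\kappa(f_t')$ almost everywhere. Here $\kappa:[0,\infty)\to[0,\infty)$ is convex and independent of $t$, and $\kappa(v)\le v$ for all $v$ between zero and the largest slope of $V$. Suppose also that the generator's risk sets have driest elements $\tilde\mu_t$ that depend only on the stage. Then its least optimal release at any $(n,y)$ is at most $u_n(y)$, and gives a price of at least $\pi_n^s(y)$.*

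**Proof.** Since $\kappa(0)=0$, the function $\kappa$ is continuous and nondecreasing. Thus $r_t$ is concave and nondecreasing. The proofs of Lemmas 4 and 5 apply with $(r_t,\tilde\mu_t,\mathcal D_h)$ in place of $(f_t,\mu_t^*,\mathcal D_s)$, and the policy that they describe is then that of the strategic generator.

Start the social plan at $(n,y)$. It maximizes expected benefit under $\mu^*$, so it has multipliers $v\ge0$ satisfying (3) and (8) with $\nu=\mu^*$. Put $\tilde v=\kappa(v)$. By monotonicity of $\kappa$, the plan's releases satisfy (3) for $r_t$ and $\tilde v$. Condition (8) holds for $\tilde v$ at the leaves because $\kappa(V^-)\le V^-$, and elsewhere by Jensen's inequality.

Finally, $\tilde\mu_t$ is drier than $\mu_t^*$, because $\mu_t^*$ lies in the generator's risk set. Lemma 5 now shows that the social plan releases at least as much at $(n,y)$ as the strategic generator. ∎

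**Example 2** Let $P_t=P$ be linear, let $g(u)=\min\{u,\bar u\}$, and suppose that the generator has sold $w\in[0,\bar q]$ units forward at each date. Its marginal revenue is $2P(q)-P(w)$, so $\kappa(v)=(2v-P(w))_+$. Theorem 8 applies if the slopes of $V$ are at most $P(w)$.

Some condition on demand is needed. The direction of a monopolist's distortion depends on elasticities [18], and with varying demand it shifts water from peak to off-peak periods [4].

## 4 Risk trading with forwards and caps

We now ask which contracts close the gap in Theorem 6. The following assumption holds in this section and the next.

**Assumption 9** *The inflow at stage $t\ge1$ depends only on $i_t$. Its values satisfy $\omega_t^1<\dots<\omega_t^{M_t}$ and $\omega_t^1\le\bar u$.*

The last condition says that the turbines can pass the lowest inflow. The functions in (5) and (6) now depend only on the stage.

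If $C_t$ is strictly increasing, then by (7) $W_t$ is strictly increasing on $[0,X+\bar u]$ and constant thereafter. Since $x+\omega_t^1\le X+\bar u$, the function $C_{t-1}$ is then strictly increasing. As $C_T=V$, these properties hold at every stage. The objective of (5) is thus strictly concave in $u$ for $u\le\bar u$ and strictly decreasing for $u\ge\bar u$, so the optimal dispatch is unique. When $y\ge X+\bar u$ the plan produces $\bar q$ and stores $X$.

Call a contract *price-indexed* if its payment at each stage $t\ge1$ is a given function of $t$ and the current spot price.

**Definition 10** *A cover in a list of price-indexed contracts is a family of portfolios $\hat z_a$ with $\sum_a\hat z_a=0$, whose payments $\psi_{a,t}(\pi)$ have the following properties for $t\ge1$, as functions of $q\in[0,\bar q]$.*

1. *The generator's hedged revenue $e_{h,t}(q)=qP_t(q)+\psi_{h,t}(P_t(q))$ is strictly increasing.*
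2. *For $a\ne h$, the hedged surplus $e_{a,t}(q)=\phi_{a,t}(P_t(q))+\psi_{a,t}(P_t(q))$ is nondecreasing, and it is constant if $a$ is not tolerant.*

These conditions concern one trading period at a time. The next lemma carries them over to the whole future. Let $H_{a,t}(y)$ be the $\mathbb E^*$-expected sum of $e_{a,s}$ over $s\ge t$, plus the terminal value when $a=h$, if the plan is followed from $y$ at stage $t$.

**Lemma 11** *Each $H_{a,t}$ is nondecreasing, and it is constant for an agent $a\ne h$ who is not tolerant. If $y<y'$ and $y<X+\bar u$, then $H_{h,t}(y)<H_{h,t}(y')$.*

**Proof.** Run the plan from $y<y'$ with the same future inflows. By Lemma 4, every output and storage is at least as large from $y'$. Together with Definition 10, this proves the first statement.

If $y<X+\bar u$ then $W_t(y)<W_t(y')$. So in some scenario an output or the final storage is strictly larger. That scenario has positive probability, and both $e_{h,s}$ and $V$ are strictly increasing. ∎

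**Theorem 12** *Suppose that Assumptions 1 and 9 hold, that the generator is tolerant, and that the traded contracts include a list with a cover.*

*(a) The plan, with its spot prices and with contracts priced by $\mathbb E^*$, is an equilibrium in which each agent buys $\hat z_a$ at the root and holds it.*

*(b) Every equilibrium has the same dispatch, spot prices, prices of listed contracts and risk-adjusted profits as the one in (a). These profits sum to $W_0(y(0))$.*

**Proof.** (a) We verify Lemma 3 with $\mu_{a,n}=\mu^*$. Condition 2 holds by the choice of contract prices.

The plan maximizes $\mathbb E^*[\sum_tB_t(q)+V]$ over the convex set of feasible dispatches with $0\le q\le g(u)$. Since $B_t$ is differentiable, it also maximizes $\mathbb E^*[\sum_t\pi q+V]$ at its own prices. This is condition 3.

For condition 1, suppose inductively that at the children $m$ of a node $n$ of stage $t-1$, the value $\theta_a(m)$ is the $\mathbb E^*$-expected remaining physical profit. Then
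$$\theta_a(m)+\hat z_a\cdot\Delta(m)=H_{a,t}(y(m))-\hat z_a\cdot S(n).\tag{9}$$
By Lemma 11 this is nondecreasing in $m$, and constant unless $a$ is tolerant. So $\mu_t^*$ attains the minimum in (2), and the induction continues to $n$.

(b) Take any equilibrium, with probabilities $\mu_{a,n}$ from Lemma 3 and water values $v$. We prove the following statements by backward induction over the nodes $n$.

- (i) The dispatch from $n$ onwards is the plan started at $y(n)$.
- (ii) The listed contracts are priced at $n$ by $\mathbb E^*$.
- (iii) Each $\theta_a(n)$ is the $\mathbb E^*$-expected remaining physical profit.
- (iv) $v(n)$ is a supergradient of $W_n$ at $y(n)$.

At a leaf, (ii) and (iii) are trivial, and (i) and (iv) follow by adding the inequalities expressed by (3) and (4). Now let $n$ be at stage $t-1$, and assume (i)–(iv) at its children.

We first identify the generator's probabilities. Let $\hat Y_a(m)=\theta_a(m)+\hat z_a\cdot\Delta(m)$. The induction hypothesis shows that (9) holds, whatever $S(n)$ may be. Hence
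$$\mathbb E^*[\hat Y_a]\ \le\ \mathbb E_{\mu_{a,n}}[\hat Y_a]\ =\ \mathbb E_{\mu_{a,n}}[Y_a]\ \le\ \mathbb E^*[Y_a].\tag{10}$$
The first inequality follows from Lemma 11 and (1). The equality is condition 2 of Lemma 3. The last inequality is condition 1, since $\mu_t^*\in\mathcal D_a(n)$.

Both families of positions sum to zero, so $\sum_a\hat Y_a=\sum_aY_a$. It follows that (10) holds with equality for every agent.

Call a child *full* if $y(m)\ge X+\bar u$. The full children come last in the ordering. By Lemma 11, $\hat Y_h(i+1)>\hat Y_h(i)$ whenever $i<M_t$ is not full. Equality in (10) and the identity (1) then force $G_{\mu_{h,n}}(i)=G_{\mu_t^*}(i)$ for these $i$. Thus $\mu_{h,n}$ agrees with $\mu_t^*$ on each child that is not full, and gives the same total probability to the full children.

All full children have the same present and future spot prices, so $\delta(m)+S(m)$ is constant across them for listed contracts. Condition 2 for the generator therefore gives (ii). Statement (iii) follows from
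$$\theta_a(n)=Z_a(n)+\mathbb E^*[\hat Y_a]=Z_a(n)+\sum_m\mu_t^*(m)\theta_a(m).$$

Next we show that $\bar v(n)$ is a supergradient of $C_{t-1}$ at $x(n)$. It suffices to write each term $\mu_{h,n}(m)v(m)$ as $\mu_t^*(m)v'(m)$, where $v'(m)$ is a supergradient of $W_t$ at $y(m)$. There are three cases.

- If $m$ is not full, take $v'(m)=v(m)$.
- If $y(m)>X+\bar u$, then $v(m)=0$ by (iv), and we take $v'(m)=0$.
- If $y(m)=X+\bar u$, then $m$ is the first full child. Since $\mu_t^*$ is the drier vector, $\mu_{h,n}(m)\le\mu_t^*(m)$. The required $v'(m)$ lies between $0$ and $v(m)$, both of which are supergradients.

By (4), $x(n)$ therefore maximizes $C_{t-1}(x)-v(n)x$. Combining this with (3) shows that $(u(n),x(n))$ solves (5) and that $v(n)$ is a supergradient of $W_{t-1}$ at $y(n)$. The solution of (5) is unique, so (i) and (iv) hold.

This completes the induction. Summing (iii) at the root gives $W_0(y(0))$. ∎

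The traded contracts in Theorem 12 may include a full set of Arrow-Debreu securities. Completing the market therefore changes neither the dispatch nor any agent's welfare.

It remains to find short lists with a cover. A *ladder* for date $t$ has strikes $K_0<\dots<K_k$ in $[\underline\pi,\bar\pi]$, with $K_0\le P_t(\bar q)$ and $K_k\ge P_t(0)$. It consists of the $k$ contracts that pay $(\pi-K_j)_+$ at that date, for $j=0,\dots,k-1$. The first is equivalent to a forward, and the others are caps. We call the ladder *fine* if, for $j=1,\dots,k$,
$$\pi\mapsto\pi\big(D_t(\pi)-D_t(K_j)\big)\ \text{ is strictly decreasing on }[K_{j-1},K_j].\tag{11}$$

**Lemma 13** *If all agents are tolerant, then a fine ladder for each date gives a list with a cover. A ladder is fine if each interval $[K_{j-1},K_j]$ satisfies one of the following conditions.*

1. *$D_t$ is convex on the interval, and $K_j\le2K_{j-1}$.*
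2. *$D_t$ is absolutely continuous with $-\pi D_t'(\pi)\ge\eta$ almost everywhere on the interval, and $D_t(K_{j-1})-D_t(K_j)\le\eta$.*

**Proof.** For $a\ne h$, choose the portfolio whose payment $\psi_{a,t}$ has slope $d_{a,t}(K_j)$ on $(K_{j-1},K_j)$. Give the generator the opposite of the sum of these portfolios. On this interval,
$$(\phi_{a,t}+\psi_{a,t})'(\pi)=d_{a,t}(K_j)-d_{a,t}(\pi)\le0,$$
and the generator's hedged revenue equals the function in (11) plus a constant. These functions are continuous and $P_t$ is strictly decreasing, so the portfolios form a cover.

Under condition 1, write the function in (11), for $\pi<K_j$, as
$$\pi(K_j-\pi)\cdot\frac{D_t(\pi)-D_t(K_j)}{K_j-\pi}.$$
Both factors are positive. The first is strictly decreasing for $\pi\ge K_j/2$, and the second is nonincreasing by convexity.

Under condition 2, the derivative $D_t(\pi)-D_t(K_j)+\pi D_t'(\pi)$ is negative almost everywhere on the interval. ∎

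**Theorem 14** *Suppose that Assumptions 1 and 9 hold, that all agents are tolerant, and that each $D_t$ is convex. Let $R=\bar\pi/\underline\pi$. If the $\lceil\log_2R\rceil$ contracts*
$$(\pi-2^j\underline\pi)_+,\qquad j=0,1,\dots,\lceil\log_2R\rceil-1,$$
*are traded for each date, then an equilibrium exists, and every equilibrium has the dispatch, spot prices and risk-adjusted profits of the complete market.*

*If instead each $D_t$ is absolutely continuous with $-\pi D_t'\ge\eta>0$, then a ladder of $\lceil\bar q/\eta\rceil$ contracts for each date gives the same conclusion.*

**Proof.** Apply Lemma 13 and Theorem 12. In the first case take $K_j=\min\{2^j\underline\pi,\bar\pi\}$. In the second take $k=\lceil\bar q/\eta\rceil$ and $K_j=P_t((1-j/k)\bar q)$. ∎

If the curves $d_{a,t}$ do not depend on $t$, then the cover is the same at every date. Each contract can then be replaced by a single strip that pays at all dates, and the *total* number of contracts is independent of the horizon.

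The second case places no convexity requirement on the thermal supply curve. If consumer load is at least $L$ and has price elasticity at least $\epsilon$, one may take $\eta=\epsilon L$.

More risk-averse consumers and thermal plant can be accommodated by a *backing rule*. This requires each $a\ne h$ to hold, at every node, a portfolio whose payment at each remaining date has slope at least $d_{a,t}(K_j)$ on $(K_{j-1},K_j)$. In other words, consumers must hedge the load that they would still take at the top of each price band, and thermal plant may not sell more than it would produce there.

**Corollary 15** *Suppose that only the generator is known to be tolerant. Let the traded contracts be a fine ladder for each date, subject to the backing rule. Then an equilibrium exists, and every equilibrium has the dispatch and spot prices of the plan.*

**Proof.** By market clearing, the generator's portfolio at any node pays the function $\psi_{h,t}$ of Lemma 13, less a nondecreasing function of price. So its hedged revenue is strictly increasing in output at each remaining date.

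Repeat the induction in Theorem 12(b), asserting (iii) only for the generator. Its actual payoff $Y_h$ now has the form (9), with the monotonicity given by Lemma 11. Both $\mu_{h,n}$ and $\mu_t^*$ are worst cases for $Y_h$, so $\mathbb E_{\mu_{h,n}}[Y_h]=\mathbb E^*[Y_h]$. This replaces equality in (10), and the remaining steps are unchanged.

For existence, use the prices in Theorem 12(a). The trading problem of each $a\ne h$ is a feasible linear program whose value is at most its $\mathbb E^*$-expected physical profit. It therefore has a solution. Give the generator the opposite positions. Its payoff is nondecreasing over the children of every node, so its policy is optimal by the proof of Theorem 12(a). ∎

Under this rule risk need not be shared efficiently, although the reservoir is operated exactly as in the complete market.

We return to unrestricted trading to consider hydro-firming investment, a further question raised in [14]. Suppose that at the root each $a\ne h$ chooses a scale $s_a$ from a compact interval of positive numbers, at a continuous convex cost. This multiplies its net demand and surplus from stage 1 onwards.

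**Corollary 16** *If the standing assumptions and the hypotheses of Theorem 12 hold for every choice of scales, then every equilibrium maximizes the planner's risk-adjusted benefit net of investment cost.*

**Proof.** Profit is concave in $s_a$, so Lemma 3 applies with the scale included among the physical actions. With the equilibrium scales fixed, Theorem 12(b) shows that agent $a$ has the same expected surplus under its own probabilities as under $\mu^*$. Dividing by $s_a>0$ gives the same statement per unit of scale. Hence $s_a$ maximizes $\mathbb E^*$-expected profit, as does the generator's dispatch.

Spot payments cancel in any feasible allocation. Summing over agents therefore shows that the equilibrium maximizes $\mathbb E^*$-expected net benefit. This expectation bounds the risk-adjusted value of every feasible allocation, and by Lemma 4 the equilibrium attains the bound. ∎

For example, one doubling ladder serves for all scales if every agent is tolerant and every $d_{a,t}$ is convex between strikes. Extra strikes can be placed at the prices at which firming plants start to run.

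## 5 A lower bound on the number of contracts

One might hope that a fixed number of well-designed contracts could replace the ladder. We show that this is false even with linear residual demand. Call an equilibrium *efficient* if its risk-adjusted profits sum to $W_0(y(0))$.

**Theorem 17** *Let $R>1$ and $k<\frac12\ln R$. There is a two-stage market with price range $[1,R]$, linear residual demand and a common spectral risk measure, satisfying the hypotheses of Theorem 14, in which no set of $k$ contracts gives an efficient equilibrium. If one of the contracts is a forward, then every equilibrium stores strictly less than the plan at the root.*

**Proof.** For a large integer $N$, put $\gamma=R^{1/N}$ and $p_j=\gamma^j$. There is a fixed load $R-1$, and there are $N$ thermal plants. Plant $i$ supplies $\min\{(\pi-p_{i-1})_+,\,p_i-p_{i-1}\}$, so that $D(\pi)=R-\pi$ at both stages. Let $g(u)=\min\{u,R-1\}$ and $V(x)=x$.

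Choose $0<x_0<R-p_{N-1}$ and $X=2x_0$. There are $N-1$ equally likely inflows $R-p_j-x_0$, for $j=1,\dots,N-1$, so a larger $j$ is a drier outcome. Let $\mu^*$ be positive and strictly increasing in $j$. The common risk set is the convex hull of the permutations of $\mu^*$. Finally put $y(0)=x_0+R-\mathbb E^*[p]$.

The optimality conditions for (5) show that the plan stores $x_0$ at the root, where the price is $\mathbb E^*[p]$. In scenario $j$ it releases all its water at price $p_j$.

In any equilibrium,
$$\sum_a\theta_a(0)\le\sum_a\big(Z_a(0)+\mathbb E^*[Y_a]\big)\le W_0(y(0)).$$
So efficiency implies that the dispatch is the plan and that $\mu^*$ is a worst case for every $Y_a$. Each $Y_a$ must then be nonincreasing in $j$, since otherwise exchanging two entries of $\mu^*$ would lower its expectation.

For $j=1,\dots,N-2$, let $\sigma_{ji}$ be the average supply of plant $i$ over $[p_j,p_{j+1}]$. Let $w_{ji}$ be the fall in its contract gains from scenario $j$ to scenario $j+1$, divided by $p_{j+1}-p_j$. The matrix $(w_{ji})$ has rank at most $k$, and
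$$Y_i(j)-Y_i(j+1)=(w_{ji}-\sigma_{ji})(p_{j+1}-p_j).$$
Hence $w_{ji}\ge\sigma_{ji}\ge0$.

Put $\bar p_j=(p_j+p_{j+1})/2$. Total benefit falls by $\bar p_j(p_{j+1}-p_j)$ between the two scenarios, and no agent's payoff rises. Therefore $\sum_i(w_{ji}-\sigma_{ji})\le\bar p_j$. Since $\sum_i\sigma_{ji}=\bar p_j-1$, we obtain $\sum_iw_{ji}\le2\bar p_j$.

The square matrix $A=(w_{ji}/\bar p_j)_{j,i=1}^{N-2}$ is thus nonnegative, with row sums at most 2. It has at most $k$ nonzero eigenvalues, each of modulus at most 2. On the other hand, $w_{jj}\ge\sigma_{jj}=p_j-p_{j-1}$. Consequently
$$2k\ \ge\ \operatorname{trace}A\ \ge\ (N-2)\,\frac{2(\gamma-1)}{\gamma(\gamma+1)}.$$
The right-hand side tends to $\ln R$ as $N\to\infty$. For large $N$ this is a contradiction.

Now suppose that a forward is traded and that an equilibrium stores $x_0$. By (3) and (4), its whole dispatch is that of the plan. Releases and root storage are interior, so $\mathbb E_{\mu_{h,0}}[p]=\pi(0)=\mathbb E^*[p]$. The forward gives $\mathbb E_{\mu_{a,0}}[p]=\mathbb E^*[p]$ for all $a$. The prices $p_j$ are strictly ordered, so (1) forces $\mu_{a,0}=\mu^*$. The equilibrium is then efficient, which is impossible. By Theorem 6, every equilibrium therefore stores less than $x_0$. ∎

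For large $R$, the doubling ladder is thus within a factor $2/\ln2<3$ of the best possible worst-case count.

## 6 Two-stage examples

Consider the example in [14] with one consumer, one thermal plant, ten inflow scenarios and initial storage 10. All agents use the risk measure of Example 1 with $\lambda=0.2$ and $\alpha=0.1$, so $\mu^*=(0.28,0.08,\dots,0.08)$. At the planner's prices the unhedged generator does worst in scenario 5, while the system does worst in scenario 1. In [14] this disagreement is resolved with ten Arrow-Debreu securities.

One forward is enough. Following Lemma 13, let the consumer and the thermal plant contract for their quantities at the highest scenario price. The consumer buys 9.382 units, the thermal plant sells 1.236, and the generator sells the remaining 8.146. The forward price is $\mathbb E^*[\pi]=1.539$.

| scenario | price | hydro, unhedged | hydro, hedged | thermal, hedged | consumer, hedged |
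|---|---|---|---|---|---|
| 1 | 2.472 | 21.92 | 14.32 | 0.97 | 369.64 |
| 2 | 2.004 | 20.97 | 17.18 | 1.03 | 369.67 |
| 3 | 1.660 | 20.40 | 19.42 | 1.14 | 369.72 |
| 4 | 1.404 | 20.14 | 21.24 | 1.26 | 369.78 |
| 5 | 1.210 | 20.09 | 22.77 | 1.37 | 369.84 |
| 6 | 1.060 | 20.19 | 24.09 | 1.47 | 369.90 |
| 7 | 0.940 | 20.39 | 25.26 | 1.56 | 369.93 |
| 8 | 0.844 | 20.64 | 26.31 | 1.63 | 369.97 |
| 9 | 0.765 | 20.94 | 27.25 | 1.70 | 370.01 |
| 10 | 0.699 | 21.27 | 28.11 | 1.76 | 370.04 |

Table 1: Profits with one forward, computed from the rounded social plan in [14, Table 5].

Every agent in Table 1 still bears risk, but all three now do worst in scenario 1. The plan maximizes expected benefit under $\mu^*$ [14, Table 13], so Lemma 3 shows directly that it is an equilibrium.

Our second example shows that the condition on release limits in Corollary 7 is needed. There are two equally likely scenarios and no contracts. All agents have $\lambda=\alpha=\frac12$, and so put weight $\frac34$ on their worse outcome.

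Reservoir A starts with 3 units, and has $X=3$, $g(u)=\min\{u,5\}$ and $V(x)=x$. It receives no inflow in scenario 1 and 2 units in scenario 2. Reservoir B always runs at its turbine limit, and net of its output the price is $10-q$. B has ample storage with unit terminal value, and receives 100 more units in scenario 1 than in scenario 2.

The planner fears scenario 2, which has less water in total. It chooses A's storage from $3-x=x+\frac32$, which gives a first-stage price of 7.75. The owner of A fears scenario 1, since $x(10-x)<(x+2)(8-x)$. In equilibrium $3-x=x+\frac12$, and the price is 8.25. Here the competitive price exceeds the benchmark, because the extra water in B cannot reach the market.

## 7 Conclusions

For a single reservoir with independent inflows and a common attitude to dry outcomes, the welfare theorems do not need a complete market for risk. With convex residual demand, a forward and a doubling ladder of caps select the social plan as the only equilibrium dispatch. The number of contracts depends on the range of prices, and its logarithmic order is the best possible over spectral risk measures.

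The results also tell a regulator how to read a departure from the plan. Under the hypotheses of Theorem 6 or Corollary 7, a price above the benchmark at the observed storage cannot be attributed to missing contracts. Applying this test does not require exact knowledge of private risk sets. By Lemma 5, any stagewise probabilities that are drier than everything in the generator's risk sets give a valid upper bound.

We have not shown that voluntary trading in a short ladder is exact when agents differ in risk aversion; Corollary 15 uses a position rule for that case. Nor do the welfare theorems cover dependent inflows, or several reservoirs with binding release limits. The last example shows that in such systems the worst outcome for society need not be the one with the highest price. Which standard contracts suffice there remains open.

## References

[1] I. Abada, G. de Maere d'Aertrycke, and Y. Smeers. On the multiplicity of solutions in generation capacity investment models with incomplete markets: a risk-averse stochastic equilibrium approach. *Mathematical Programming*, 165:5–69, 2017.

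[2] D. Biggar and M.R. Hesamzadeh. The theory of storage in a power system with stochastic demand. arXiv:2511.21327, 2025.

[3] T.J. Boonen, F. Liu, and R. Wang. Competitive equilibria in a comonotone market. *Economic Theory*, 72:1217–1255, 2021.

[4] J. Bushnell. A mixed complementarity model of hydrothermal electricity competition in the western United States. *Operations Research*, 51:80–93, 2003.

[5] A. Chateauneuf, R.-A. Dana, and J.-M. Tallon. Optimal risk-sharing rules and equilibria with Choquet-expected-utility. *Journal of Mathematical Economics*, 34:191–214, 2000.

[6] M. Ferris and A. Philpott. Dynamic risked equilibrium. *Operations Research*, 70:1933–1952, 2022.

[7] J. Geanakoplos and H. Polemarchakis. Existence, regularity, and constrained suboptimality of competitive allocations when the asset market is incomplete. In *Essays in Honor of Kenneth J. Arrow*, volume 3. Cambridge University Press, 1986.

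[8] H. Gérard, V. Leclère, and A. Philpott. On risk averse competitive equilibrium. *Operations Research Letters*, 46:19–26, 2018.

[9] M. Ghossoub and M.B. Zhu. Efficiency in pure-exchange economies with risk-averse monetary utilities. arXiv:2406.02712, 2024.

[10] D. Heath and H. Ku. Pareto equilibria with coherent measures of risk. *Mathematical Finance*, 14:163–172, 2004.

[11] D.M. Holthausen. Hedging and the competitive firm under price uncertainty. *American Economic Review*, 69:989–995, 1979.

[12] M. Huggett. Precautionary wealth accumulation. *Review of Economic Studies*, 71:769–781, 2004.

[13] D.M.G. Newbery and J.E. Stiglitz. The choice of techniques and the optimality of market equilibrium with rational expectations. *Journal of Political Economy*, 90:223–246, 1982.

[14] A. Philpott, M. Ferris, and R. Wets. Equilibrium, uncertainty and risk in hydro-thermal electricity systems. *Mathematical Programming*, 157:483–513, 2016. Table numbers refer to the version of August 31, 2015.

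[15] D. Ralph and Y. Smeers. Risk trading and endogenous probabilities in investment equilibria. *SIAM Journal on Optimization*, 25:2589–2611, 2015.

[16] P. Rodilla, J. García-González, Á. Baíllo, S. Cerisola, and C. Batlle. Hydro resource management, risk aversion and equilibrium in an incomplete electricity market setting. *Energy Economics*, 51:365–382, 2015.

[17] S.A. Ross. Options and efficiency. *Quarterly Journal of Economics*, 90:75–89, 1976.

[18] J.E. Stiglitz. Monopoly and the rate of extraction of exhaustible resources. *American Economic Review*, 66:655–661, 1976.

[19] D.M. Topkis. *Supermodularity and Complementarity*. Princeton University Press, 1998.

[20] B. Willems and J. Morbee. Market completeness: how options affect hedging and investments in the electricity sector. *Energy Economics*, 32:786–795, 2010.

[21] F.A. Wolak. An assessment of the performance of the New Zealand wholesale electricity market. Report for the New Zealand Commerce Commission, 2009.
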